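# A phase transition for the empirical estimator of superquantiles/CVaR of intermittent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical estimator of the Conditional value-at-risk for a Lipschitz observable $f$ of the Liverani–Saussol–Vaienti map with parameter $\gamma\in]1/2,1[$. We obtain an expansion, uniform in the level, whose stable and Gaussian components are asymptotically independent. If $f(0)$ lies strictly between the minimum and the mean of $f$, the leading stable term vanishes at a critical level. At that level the usual central limit theorem holds for $\gamma<3/4$. If the quantile function has a positive derivative there, an independent squared stable variable enters the limit at $\gamma=3/4$, and it is the whole limit, at rate $n^{2-2\gamma}$, for $\gamma>3/4$. If moreover the Gaussian component is non degenerate, one half of the law of the iterated logarithm fails for $\gamma\ge 3/4$, while the other half holds for every $\gamma\in]1/2,1[$. We also give the exact asymptotics of the absolute moments of order $r\ge1$ at the critical level.

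**Mathematics subject classifications (2020):** 60F05, 60F15, 62G30, 37A50, 37E05

**Keywords:** Conditional value-at-risk, Superquantiles, Intermittent maps, Stable laws, Law of the iterated logarithm

## 1 Introduction

Consider a bounded stationary sequence $(X_i)_{i\ge1}$ with marginal distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. Set
$$L(u)=\int_0^uF^{-1}(s)\,ds,\qquad L_n(u)=\int_0^uF_n^{-1}(s)\,ds .$$
The Conditional value-at-risk (CVaR) at level $u\in]0,1[$ is $-L(u)/u$, and its empirical estimator is $-L_n(u)/u$. The formula of Rockafellar and Uryasev [15] states that $L(u)=\max_t\{ut-\mathbb E(t-X_1)_+\}$, the maximum being attained at $q=F^{-1}(u)$. Applying it to $F$ and to $F_n$ gives
$$L_n(u)-L(u)=-\frac1n\sum_{i=1}^n\big((q-X_i)_+-\mathbb E(q-X_i)_+\big)+R_n(u),\qquad R_n(u)=\max_t\int_q^t(u-F_n(s))\,ds\ge0. \tag{1}$$

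Dedecker and Merlevède [7] deduce from this decomposition a central limit theorem (CLT) and almost sure results under conditions on the $\alpha$-dependence coefficients. To show that their conditions are sharp for bounded variables, they use the intermittent map of [12],
$$T(x)=x(1+2^\gamma x^\gamma)\ \text{ on }[0,1/2[,\qquad T(x)=2x-1\ \text{ on }[1/2,1].$$
For $\gamma\in]1/2,1[$ and the identity observable, their Theorem 11 states that $n^{1-\gamma}(L_n(u)-L(u))$ has a stable limit, whose amplitude is non zero at every level. In all their limit theorems the residual term $R_n(u)$ is negligible.

For other observables, the amplitude may change sign as $u$ varies. We ask what the estimator does at the level where it vanishes. As we shall see, the residual term can then be the leading one.

Throughout the paper, $\gamma\in]1/2,1[$ and $p=1/\gamma$. We denote by $\nu$ the absolutely continuous invariant probability of $T$. Its density $h$ is continuous on $]0,1]$ and bounded away from zero. We fix a non constant Lipschitz function $f:[0,1]\to\mathbb R$, and we work on $([0,1],\nu)$ with
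$$X_i=f\circ T^{i-1},\qquad x_0=f(0),\qquad J=[\min f,\max f],\qquad F^{-1}(0)=\min f .$$
The Markov chain considered in [7] is the time reversal of the iterates of $T$. Hence our statements on distributions and moments also hold for that chain. The almost sure statements concern the iterates.

Let $c_\gamma=h(1/2)/(4\gamma^p)$, and let $S$ be the centered $p$-stable variable defined by
$$\log\mathbb E e^{ibS}=c_\gamma\int_0^\infty(e^{ibx}-1-ibx)\,p\,x^{-p-1}dx .$$
Its density is positive on $\mathbb R$. Gouëzel [8] proved that, for a Lipschitz function $g$, $n^{-\gamma}\sum_{k<n}(g\circ T^k-\nu(g))$ converges in distribution to $(g(0)-\nu(g))S$, and that the usual CLT holds if $g(0)=\nu(g)$. The amplitude of the sum in (1) is therefore
$$\kappa(u)=K(F^{-1}(u)),\qquad\text{where}\quad K(t)=(t-x_0)_+-\mathbb E(t-X_1)_+ .$$
The function $K$ is negative on $]\min f,x_0]$. On $[x_0,\max f]$ it equals $\mathbb E\min(t,X_1)-x_0$, which increases strictly to $\nu(f)-x_0$. This proves the following proposition.

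**Proposition 1** *The function $K$ has a zero in the interior of $J$ if and only if*
$$\min f<f(0)<\nu(f). \tag{2}$$
*In that case this zero $q^*$ is unique, and $q^*>x_0$.*

Condition (2) is open for the uniform norm. When it holds, we say that a level $u$ is *critical* if $F^{-1}(u)=q^*$. The level $u=F(q^*)\in]0,1[$ is critical, and it is the only one unless $q^*$ is an atom of $F$.

Let us describe the closest earlier work. The CLT for the sum in (1) at a critical level is contained in [8]. Dedecker, Dehling and Taqqu [6] proved that the empirical process of $T$, at the scale $n^{\gamma-1}$, converges in $\mathbb L^2$ to a deterministic function times a stable variable. For the integrated process, we identify the next term. The general theory of Gribkova, Wang and Zitikis [10] discards the residual at the scale of the empirical process, a scale at which the limit is zero for a critical level. For independent data, Zwingmann and Holzmann [18] show that asymptotic normality persists even when the empirical quantile converges slowly.

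Second order effects are well known for Gaussian and linear sequences with long memory: see Csörgő and Kulik [5] for the Vervaat process, of which $R_n$ is a version, and Beutner and Zähle [2] for $V$-statistics. Our threshold $3/4$ has the same arithmetic origin as the one for functions of Hermite rank two [3, 16]. To our knowledge, the critical level has not been studied before.

Section 2 contains the expansion of $L_n$, which is valid at all levels. The next three sections concern the critical level: limit distributions in Section 3, almost sure results in Section 4, and moments in Section 5. Section 6 is devoted to the proofs, and a deterministic lemma on the residual is postponed to the Appendix.

## 2 Expansion of the estimator

An orbit spends long periods near the neutral fixed point $0$, during which $X_i$ is close to $x_0$. We measure the excess of time spent there by
$$\varepsilon_n=1-\frac{N_n}{n\,\nu([1/2,1])},\qquad N_n=\#\{0\le k<n:\ T^kx\in[1/2,1]\}.$$
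For $\varepsilon\in\mathbb R$, let $F^{(\varepsilon)}=(1-\varepsilon)F+\varepsilon\mathbf 1_{[x_0,\infty[}$. Define
$$Z_n(t)=\sqrt n\int_{-\infty}^t\big(F_n(s)-F^{(\varepsilon_n)}(s)\big)ds,\qquad \Delta(\varepsilon,u)=\max_{t\in J}\int_{F^{-1}(u)}^t\big(u-F^{(\varepsilon)}(s)\big)ds .$$
The variables $\varepsilon_n$ and $Z_n(t)$ are centered, and (1) becomes
$$L_n(u)-L(u)=-\kappa(u)\,\varepsilon_n-\frac{Z_n(F^{-1}(u))}{\sqrt n}+R_n(u). \tag{3}$$

**Theorem 2**

1. *The pair $(n^{1-\gamma}\varepsilon_n,Z_n)$ converges in distribution in $\mathbb R\times C(J)$ to $(S,Z)$, where $Z$ is a centered Gaussian process independent of $S$. Moreover $\sup_n\mathbb E\|Z_n\|_\infty^r<\infty$ for every $r\ge1$.*
2. *There exists $\delta>0$ such that*
$$\sup_{u\in[0,1]}|R_n(u)-\Delta(\varepsilon_n,u)|=O(n^{-1/2-\delta})\quad a.s.$$

**Remark 3** By Lemma 17, $0\le\Delta(\varepsilon,u)\le C\varepsilon^2$. Consequently $n^{1-\gamma}(L_n-L)$ converges in distribution in $C([0,1])$ to $-\kappa(\cdot)S$. This extends Theorem 11 of [7] to Lipschitz observables, uniformly in the level.

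## 3 Limit distributions at the critical level

Assume (2). Since $K(q^*)=0$, Theorem 2 shows that
$$\sigma^2:=\operatorname{Var}Z(q^*)=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big(\sum_{i=1}^n(q^*-X_i)_+\Big)<\infty .$$
In what follows, $N$ is a standard Gaussian variable independent of $S$.

**Theorem 4** *Assume (2), and let $u$ be a critical level.*

1. *If $\gamma<3/4$, then*
$$\sqrt n\,(L_n(u)-L(u))\to^{\mathcal D}\sigma N .$$
2. *If $\gamma=3/4$ and $F^{-1}$ has a derivative $D$ at $u$, then*
$$\sqrt n\,(L_n(u)-L(u))\to^{\mathcal D}\sigma N+\frac{D(1-u)^2}{2}\,S^2 .$$
3. *If $\gamma>3/4$ and $F^{-1}$ has a derivative $D$ at $u$, then*
$$n^{2-2\gamma}(L_n(u)-L(u))\to^{\mathcal D}\frac{D(1-u)^2}{2}\,S^2 .$$

*In addition, $\sigma>0$ as soon as $f(1)\ne f(0)$.*

**Remark 5** Take $f(x)=|x-a|$ with $0<a<\frac12\int x\,d\nu(x)$. Then (2) holds and $f(1)\neq f(0)$. Since $F(t)=\nu([0,a+t])$ for $t\in]a,1-a[$, there is exactly one critical level, and $D=1/h(a+q^*)>0$. All our assumptions are thus satisfied by observables arbitrarily close, in the uniform norm, to the one used in [7].

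**Remark 6** The dependence coefficients of the underlying chain are of order $n^{1-p}$ (see [7]). They are not summable, so Item 1 lies outside the range of the CLT of [7]. In Item 3 with $D>0$, the limit is positive almost surely: the estimator underestimates the CVaR with probability tending to one.

The next result describes the passage from the critical level to the neighbouring ones. The transition takes place in a window of width $n^{1/2-\gamma}$ if $\gamma\le3/4$, and of width $n^{\gamma-1}$ if $\gamma\ge 3/4$.

**Theorem 7** *Assume (2), and let $u$ be a critical level at which $F^{-1}$ has a derivative $D$. Let $r_n=\min(\sqrt n,n^{2-2\gamma})$ and $u_n=u+z\,n^{1-\gamma}/r_n$, with $z\in\mathbb R$. Then*
$$r_n\big(L_n(u_n)-L(u_n)\big)\to^{\mathcal D}\ \sigma N\,\mathbf 1_{\gamma\le3/4}-D(1-u)\,z\,S+\frac{D(1-u)^2}2S^2\,\mathbf 1_{\gamma\ge3/4}.$$

## 4 Almost sure results

For $n\geq 3$, let
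$$\Lambda_n=\sqrt{\frac n{2\log\log n}}\,\big(L_n(u)-L(u)\big).$$

**Theorem 8** *Assume (2) and $\sigma>0$, and let $u$ be a critical level. The following statements hold almost surely.*

1. *For every $\gamma\in]1/2,1[$, $\liminf_n\Lambda_n=-\sigma$.*
2. *If $\gamma<3/4$, the limit set of $(\Lambda_n)$ is $[-\sigma,\sigma]$.*
3. *If $\gamma\ge3/4$ and $F^{-1}$ has a positive derivative at $u$, the limit set of $(\Lambda_n)$ is $[-\sigma,+\infty]$, and*
$$\limsup_{n\to\infty}\frac{n^{2-2\gamma}}{(\log n)^b}\big(L_n(u)-L(u)\big)=\begin{cases}0&\text{if }b>2\gamma,\\+\infty&\text{if }b\le2\gamma.\end{cases}$$

**Remark 9** Under the assumptions of Item 3 with $\gamma>3/4$, $\Lambda_n$ tends to $+\infty$ in probability, and $\sigma$ does not appear in the limit distribution. Yet $\sigma$ gives the exact lower envelope. The reason is that the Gaussian term attains its extreme values even along the times at which $n\varepsilon_n$ stays bounded (Lemma 15), and at those times the residual is negligible. The last display is of the same type as Chover's law [4].

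## 5 Moments and bias

By Lemma 17, the function $x\mapsto\Delta(x,u)$ is convex, and non decreasing on $[0,1]$. For $r\ge1$, define
$$C_r=c_\gamma\int_0^1\frac1{x^{p}}\Big(1+\frac{2-p}{p-1}\,x\Big)\,\frac{\partial}{\partial x}\big(\Delta(x,u)^r\big)\,dx .$$

**Theorem 10** *Assume (2), and let $u$ be a critical level. For every $r\ge1$, we have $0<C_r<\infty$ and*
$$\mathbb E|L_n(u)-L(u)|^r=\frac{\sigma^r\,\mathbb E|N|^r}{n^{r/2}}+\frac{C_r}{n^{p-1}}+o\Big(\frac1{n^{r/2}}+\frac1{n^{p-1}}\Big).$$
*Moreover $\mathbb EL_n(u)-L(u)=C_1n^{1-p}+o(n^{-1/2}+n^{1-p})$.*

**Remark 11** The residual is visible in the moments before it is visible in the limit distribution. The mean squared error is equivalent to $C_2n^{1-p}$, which is of larger order than $1/n$ for every $\gamma>1/2$. The normalised bias $\sqrt n(\mathbb EL_n(u)-L(u))$ tends to $0$, to $C_1$ or to $+\infty$, according as $\gamma<2/3$, $\gamma=2/3$ or $\gamma>2/3$. For $\gamma\in]2/3,3/4[$, the CLT therefore holds with a centered limit while the normalised bias diverges.

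## 6 Proofs

We write $a\ll b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$ or on the running variables.

### 6.1 The first return map

We discard the countable set of points whose orbit meets $0$. Let $Y=[1/2,1]$ and $\mu=\nu(\cdot\,|Y)$. Let $\tau(x)=\min\{k\ge0:T^kx\in Y\}$. On $Y$, let $\varphi=1+\tau\circ T$ be the return time and $U=T^\varphi$ the first return map. Put
$$\bar\varphi=\mu(\varphi)=1/\nu(Y),\qquad \Sigma_kG=\sum_{j<k}G\circ U^j,\qquad W_k=\Sigma_k(\varphi-\bar\varphi).$$
A $k$-cylinder is a subset of $Y$ obtained by prescribing the values of $\varphi,\dots,\varphi\circ U^{k-1}$. We use the following standard facts (see [8, 12, 17] for the map, [1] for the transfer operator, and [13] for (d)).

**(a)** We have $\{\tau>k\}=[0,z_k[$, with $z_k\sim\frac12(\gamma k)^{-p}$, and $\mu(\varphi>k)\sim\bar\varphi\,c_\gamma k^{-p}$.

**(b)** The map $U$ preserves $\mu$, satisfies $U'\ge2$, and is Gibbs–Markov with full branches $U_k:Y_k=\{\varphi=k\}\to Y$. If $A$ is a union of $k$-cylinders and $B$ is measurable, then
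$$\mu(A)\mu(B)\ll\mu(A\cap U^{-k}B)\ll\mu(A)\mu(B). \tag{4}$$

**(c)** Let $d(y,y')=2^{-(1-\gamma)k}$, where $k\ge0$ is the largest integer such that $y$ and $y'$ lie in the same $k$-cylinder. Then $|y-y'|^{1-\gamma}\le d(y,y')$. Let $(\mathcal B,\|\cdot\|)$ be the Banach algebra of bounded $d$-Lipschitz functions. The transfer operator of $(U,\mu)$ is $Pv=\sum_kw_k\cdot v\circ U_k^{-1}$, with $\|w_k\|\ll\mu(Y_k)$. For some $\rho<1$, $\|P^kv-\mu(v)\|\ll\rho^k\|v\|$.

**(d)** For a real centered $G\in\mathcal B$, the limit $\varsigma^2(G)=\lim_k k^{-1}\mu((\Sigma_kG)^2)$ exists, and $\limsup_k\pm\Sigma_kG/\sqrt{2k\log\log k}=\varsigma(G)$ almost surely.

Let $y=T^{\tau(x)}x$ be the point at which the orbit of $x$ enters $Y$. Kac's formula $\nu(g)=\int_Y\sum_{j=1}^\varphi g\circ T^j\,d\nu$ gives
$$\nu(\tau=k,\ y\in B)=\nu(Y)\,\mu(\{\varphi>k\}\cap U^{-1}B). \tag{5}$$
It follows that $\nu(\tau>k)\sim c_\gamma k^{1-p}/(p-1)$, and that the law of $y$ has density $v_0=P\varphi/\bar\varphi\in\mathcal B$ with respect to $\mu$. We regard functions on $Y$ as random variables on $([0,1],\nu)$ by evaluating them at $y$. Since $v_0$ is bounded, moment bounds, tail bounds and almost sure statements pass from $\mu$ to $\nu$.

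The successive visits to $Y$ occur at the times $t_k=\tau+k\bar\varphi+W_k$, $k\ge0$. Therefore
$$\{N_n\le k\}=\{\tau+W_k\ge n-k\bar\varphi\}, \tag{6}$$
$$N_n=k\quad\text{and}\quad n\varepsilon_n=\tau+W_k\qquad\text{when } n=t_k. \tag{7}$$
If $N_n=k\geq1$, then $t_{k-1}<n\le t_k$. Since $n\varepsilon_n=n-\bar\varphi N_n$, we get for every $n$
$$\min_{0\le k\le n}W_k-\bar\varphi\le n\varepsilon_n\le\tau+\max_{0\le k\le n}W_k,\qquad -\bar\varphi\le\varepsilon_n\le1. \tag{8}$$

For $t\in J$, let $g_t=(t-f)_+$, and define on $Y$
$$G_t=\sum_{j<\varphi}\big(g_t\circ T^j-g_t(0)\big)+\bar\varphi K(t),\qquad V_k(t)=\Sigma_kG_t .$$
By Kac's formula, $\mu(G_t)=0$.

**Lemma 12** *We have $\sup_{t\in J}\|G_t\|<\infty$ and $\|G_t-G_s\|_\infty\ll|t-s|^{1-\gamma}$. Moreover, for a deterministic constant $C$,*
$$\sup_{t\in J}|\sqrt n\,Z_n(t)-V_{N_n}(t)|\le C. \tag{9}$$

**Proof.** By (a), $\sum_iz_i<\infty$, and $\sum_i\min(\eta,z_i)\ll\eta^{1-\gamma}$ for bounded $\eta>0$. If $y\in Y_k$ and $1\le j<k$, then $T^jy\le z_{k-j-1}$. The bounds
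$$|g_t(x)-g_t(0)|\ll x,\qquad|(g_t-g_s)(x)-(g_t-g_s)(0)|\ll\min(|t-s|,x)$$
then give $\|G_t\|_\infty\ll1$ and $\|G_t-G_s\|_\infty\ll|t-s|^{1-\gamma}$.

Let $y,y'\in Y_k$. The branches of $T$ do not contract distances, so that $|T^jy-T^jy'|\le|Uy-Uy'|$ for $j<k$. For $j\ge1$ this distance is also at most $z_{k-j-1}$. Hence $|G_t(y)-G_t(y')|\ll|Uy-Uy'|^{1-\gamma}\ll d(y,y')$. For points in distinct sets $Y_k$ we have $d=1$, and the uniform bound suffices.

Finally, by definition,
$$\sqrt n\,Z_n(t)=\sum_{k<n}\big(g_t\circ T^k-g_t(0)\big)+N_n\bar\varphi K(t).$$
This differs from $V_{N_n}(t)$ only by terms preceding the first visit to $Y$, and by the terms needed to complete the last excursion. Both contributions are $\ll\sum_iz_i$. $\square$

Let $\beta=(1-\gamma)/4$, and let $|\cdot|_\beta$ be the norm of the space of $\beta$-Hölder functions on $J$.

**Lemma 13** *For $r\ge2$, $x>0$ and a centered $G\in\mathcal B$, we have under $\mu$*
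$$\Big\|\max_{k\le n}|\Sigma_kG|\Big\|_r\ll\sqrt n,\qquad\Big\|\max_{k\le n}|V_k|_\beta\Big\|_r\ll\sqrt n, \tag{10}$$
$$\mu\Big(\max_{k\le n}|W_k|>x\Big)\ll n\,x^{-p}. \tag{11}$$

**Proof.** We use Gordin's decomposition. Let $G$ be bounded and centered, with $PG\in\mathcal B$. Put $\psi=\sum_{k\ge1}P^kG\in\mathcal B$ and $M=G+\psi-\psi\circ U$. Then $PM=0$, so the variables $M\circ U^j$ are reversed martingale differences. By the inequalities of Doob and Burkholder,
$$\Big\|\max_{k\le n}|\Sigma_kG|\Big\|_r\le C(r)\sqrt n\,(\|G\|_r+\|\psi\|_\infty). \tag{12}$$
This proves the first bound.

For $G=G_t-G_s$, Lemma 12 and (c) give $\|P^kG\|_\infty\ll\min(|t-s|^{1-\gamma},\rho^k)\le|t-s|^{2\beta}\rho^{k/2}$. The right side of (12) is then $\ll\sqrt n\,|t-s|^{2\beta}$. For $r>1/\beta$, the second bound follows from Kolmogorov's criterion, applied to the process $t\mapsto(V_k(t))_{k\le n}$ with values in $(\mathbb R^n,\|\cdot\|_\infty)$. The constant in this criterion does not depend on the normed space. Smaller values of $r$ follow.

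For (11) we may assume $x\ge1$. Let $\varphi^{(x)}=\varphi\mathbf 1_{\varphi\le x}$ and $G=\varphi^{(x)}-\mu(\varphi^{(x)})$. By (a) and (c), $\|G\|_2^2\ll x^{2-p}$ and $\|PG\|\ll1$. Thus
$$\Big\|\max_{k\le n}\big|\Sigma_k\big(\varphi^{(x)}-\mu(\varphi^{(x)})\big)\big|\Big\|_2^2\ll n\,x^{2-p}. \tag{13}$$
If $n\mu(\varphi-\varphi^{(x)})\le x/2$, then (11) follows from (13), Markov's inequality and $n\mu(\varphi>x)\ll nx^{-p}$. Otherwise $nx^{-p}\gg1$, and (11) is trivial. $\square$

Combine (8) and (11) with the tail of $\tau$, noting that $x^{1-p}\ll x^{-p}$ for $x\le\bar\varphi$. We obtain
$$\nu(|\varepsilon_n|\geq x)\ll n^{1-p}x^{-p}\qquad(x>0). \tag{14}$$
Similarly, (8), (11) and the Borel–Cantelli lemma along powers of two give
$$\varepsilon_n=o\big(n^{\gamma-1}(\log n)^b\big)\quad a.s.,\qquad\text{for every } b>\gamma. \tag{15}$$
In particular $N_n\sim n/\bar\varphi$ and $t_k\sim k\bar\varphi$ almost surely.

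### 6.2 A joint limit theorem under exponential tilting

For independent summands, the asymptotic independence of Gaussian and stable components is classical [14]. We need it for $U$, and also when the Gaussian component makes a moderate deviation. We use the perturbation method for transfer operators [1, 11].

**Lemma 14** *Let $G\in\mathcal B$ be real and centered, with $\varsigma=\varsigma(G)$. Let $v\in\mathcal B$ be a probability density, and let $\theta_k=O(\log k)$ be real. For all $a,b\in\mathbb R$,*
$$\mu\Big(v\exp\Big((\theta_k+ia)\frac{\Sigma_kG}{\sqrt k}+ib\frac{W_k}{(k\bar\varphi)^\gamma}\Big)\Big)=e^{\varsigma^2(\theta_k+ia)^2/2}\big(\mathbb Ee^{ibS}+o(1)\big).$$

**Proof.** Write $\tilde\varphi=\varphi-\bar\varphi$. For small $s\in\mathbb R$ and $\zeta\in\mathbb C$, let $P_{s,\zeta}v=P(e^{is\tilde\varphi+\zeta G}v)$. The map $\zeta\mapsto P_{0,\zeta}$ is analytic. Since $\varphi$ is constant on each $Y_j$, (c) gives
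$$\|P_{s,\zeta}-P_{0,\zeta}\|\ll\sum_j\mu(Y_j)\,|e^{is(j-\bar\varphi)}-1|\ll|s| .$$
By perturbation of the simple isolated eigenvalue $1$ of $P$, the operator $P_{s,\zeta}$ has a leading eigenvalue $\lambda(s,\zeta)$, with an eigenfunction $\chi_{s,\zeta}$ such that
$$\mu(\chi_{s,\zeta})=1,\qquad\|\chi_{s,\zeta}-\chi_{0,\zeta}\|\ll|s|,\qquad\|\chi_{s,\zeta}-1\|\ll|s|+|\zeta| .$$
Moreover $\log\lambda(0,\zeta)=\varsigma^2\zeta^2/2+O(|\zeta|^3)$ and, for some $\rho_1<1$,
$$\mu\big(v\,e^{isW_k+\zeta\Sigma_kG}\big)=\mu(P^k_{s,\zeta}v)=\lambda(s,\zeta)^k\big(1+O(|s|+|\zeta|)\big)+O(\rho_1^k). \tag{16}$$
Integrating the eigenvalue equation, and using $\mu(\chi_{s,\zeta}-\chi_{0,\zeta})=0$, we find
$$\begin{aligned}\lambda(s,\zeta)-\lambda(0,\zeta)&=\mu\big((e^{is\tilde\varphi}-1)e^{\zeta G}\chi_{s,\zeta}\big)+\mu\big((e^{\zeta G}-1)(\chi_{s,\zeta}-\chi_{0,\zeta})\big)\\&=\mu(e^{is\tilde\varphi}-1)+O\big(|s|(|s|+|\zeta|)\big).\end{aligned}$$

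Now take $s=b(k\bar\varphi)^{-\gamma}$ and $\zeta=(\theta_k+ia)/\sqrt k$. Then $k|\zeta|^3\to0$, and $k|s|(|s|+|\zeta|)\to0$ because $\gamma>1/2$. By (a) and the classical stable limit theorem, $k\,\mu(e^{is\tilde\varphi}-1)\to\log\mathbb Ee^{ibS}$. Hence
$$k\log\lambda(s,\zeta)=\varsigma^2(\theta_k+ia)^2/2+\log\mathbb Ee^{ibS}+o(1),$$
and (16) completes the proof. $\square$

### 6.3 Proof of Theorem 2

Since $N_n\le n$, (9) and (10) give the moment bound and the tightness of $(Z_n)$ in $C(J)$.

To identify the limit, let $G$ be a real linear combination of finitely many $G_t$. Fix $a\in\mathbb R$, and put $k_n=\lfloor(n-an^\gamma)/\bar\varphi\rfloor$. By (6),
$$\{n^{1-\gamma}\varepsilon_n\ge a\}=\{\tau+W_{k_n}\ge n-k_n\bar\varphi\},\qquad\text{with } n-k_n\bar\varphi=an^\gamma+O(1).$$
By (10) and the invariance of $\mu$, for every $\eta>0$ and $n$ large,
$$\Big\|\max_{|k-k_n|\le\eta n}|\Sigma_kG-\Sigma_{k_n}G|\Big\|_2\ll\sqrt{\eta n}.$$
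Since $(N_n-k_n)/n\to0$ almost surely, $(\Sigma_{N_n}G-\Sigma_{k_n}G)/\sqrt n\to0$ in probability. Lemma 14 with $\theta_k=0$ and $v=v_0$ now shows that, for $z\neq0$,
$$\nu\big(n^{1-\gamma}\varepsilon_n\ge a,\ \Sigma_{N_n}G\le z\sqrt n\big)\to\mathbb P(S\ge a)\,\mathbb P\big(\varsigma(G)\bar\varphi^{-1/2}N\le z\big).$$
Together with (9) and the Cramér–Wold device, this proves Item 1. It also shows that
$$\operatorname{Var}Z(t)=\varsigma^2(G_t)/\bar\varphi. \tag{17}$$

For Item 2, let $\omega(\cdot,\eta)$ denote the modulus of continuity on $J$. Lemma 17, applied with $e=Z_n/\sqrt n$, gives
$$\sqrt n\sup_u|R_n(u)-\Delta(\varepsilon_n,u)|\le\omega(Z_n,\eta_n),\qquad\eta_n\ll|\varepsilon_n|+n^{-1/4}\|Z_n\|_\infty^{1/2}. \tag{18}$$
Let $\alpha>0$. By (10) with $r$ large and the Borel–Cantelli lemma, $|V_{N_n}|_\beta=O(n^{1/2+\alpha})$ almost surely. By (9) and (15), we then have $\eta_n=O(n^{\alpha-\min(1-\gamma,1/4)})$ and $\omega(Z_n,\eta_n)=O(n^\alpha\eta_n^\beta+n^{-1/2})$. It remains to choose $\alpha$ small enough. $\square$

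### 6.4 Proofs of Theorems 4 and 7

At a critical level $\kappa(u)=0$. Thus (3) and Theorem 2 give
$$L_n(u)-L(u)=-n^{-1/2}Z_n(q^*)+\Delta(\varepsilon_n,u)+O(n^{-1/2-\delta})\quad a.s. \tag{19}$$
If $\gamma<3/4$, then $\sqrt n\,\sup_w\Delta(\varepsilon_n,w)\ll\sqrt n\,\varepsilon_n^2\to0$ in probability. This proves Item 1 of Theorem 4. Items 2 and 3 are the case $z=0$ of Theorem 7, which we prove now by considering the three terms of (3) at the level $u_n$.

For $w$ close to $u$ we have $F^{-1}(w)>x_0$, so that $\kappa(w)=L(w)+(1-w)F^{-1}(w)-x_0$. Hence $\kappa'(u)=(1-u)D$, and
$$r_n\,\kappa(u_n)\,\varepsilon_n=\big(D(1-u)z+o(1)\big)\,n^{1-\gamma}\varepsilon_n .$$
By tightness, $Z_n(F^{-1}(u_n))-Z_n(q^*)\to0$ in probability. Moreover $r_n/\sqrt n\to\mathbf 1_{\gamma\le3/4}$.

By Theorem 2, $R_n(u_n)$ may be replaced by $\Delta(\varepsilon_n,u_n)$, which we have already treated for $\gamma<3/4$. Let $\gamma\ge3/4$ and $w_n=(u_n-\varepsilon_n)/(1-\varepsilon_n)$. Both $u_n-u$ and $w_n-u$ are $O_{\mathbb P}(n^{\gamma-1})$. So, uniformly for $s$ between $u_n$ and $w_n$,
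$$F^{-1}(s)-F^{-1}(u_n)=D(s-u_n)+o_{\mathbb P}(n^{\gamma-1}).$$
Since $w_n-u_n=-\varepsilon_n(1-u_n)/(1-\varepsilon_n)$, Item 3 of Lemma 17 yields
$$r_n\,\Delta(\varepsilon_n,u_n)=\tfrac12D(1-u)^2(n^{1-\gamma}\varepsilon_n)^2+o_{\mathbb P}(1).$$
Theorem 7 follows from the joint convergence in Theorem 2.

Finally, suppose that $\sigma=0$, and let $G=G_{q^*}$. With the notation of the proof of Lemma 13, $\|M\|_2=\varsigma(G)$, which is zero by (17). Thus $G=\psi\circ U-\psi$ almost everywhere, with $\psi\in\mathcal B$. The $k$-cylinders on which all return times equal $1$ have positive measure and shrink to the fixed point $1$. On these cylinders, $\psi\circ U-\psi$ tends uniformly to $0$, while $G$ tends uniformly to $(q^*-f(1))_+-(q^*-x_0)$. Since $q^*>x_0$, this forces $f(1)=x_0$. $\square$

### 6.5 Proof of Theorem 8

The main step is a law of the iterated logarithm along the near zeros of $(W_k)$. Its proof uses Cramér's change of measure.

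**Lemma 15** *Let $G\in\mathcal B$ be real and centered, with $\varsigma=\varsigma(G)>0$. Almost surely, the set $\mathcal Z=\{j:|W_j|\le\bar\varphi\}$ is infinite and*
$$\limsup_{j\to\infty,\ j\in\mathcal Z}\frac{\Sigma_jG}{\sqrt{2j\log\log j}}=\varsigma .$$

**Proof.** The upper bound is (d). For the lower bound, fix $\eta\in]0,1[$, and set
$$\theta_k=(1-\eta)\varsigma^{-1}\sqrt{2\log\log k},\qquad k'=\lfloor\eta k\rfloor .$$

*Step 1: a block on which $\Sigma G$ is large.* Let $\mu_k$ be the probability whose density with respect to $\mu$ is proportional to $\exp(\theta_k\Sigma_kG/\sqrt k)$. By Lemma 14, the normalising constant is equivalent to $e^{\varsigma^2\theta_k^2/2}$, and under $\mu_k$
$$\big(\Sigma_kG/\sqrt k-\varsigma^2\theta_k,\ W_k/k^\gamma\big)\to^{\mathcal D}(\varsigma N,\bar\varphi^{\,\gamma}S).$$
The event that this pair belongs to $]0,1[\times]1,2[$ therefore has $\mu_k$-probability bounded away from zero for large $k$. Let $A_k$ be the union of the $k$-cylinders that meet this event. Returning to $\mu$, we get
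$$\mu(A_k)\gg\exp(-\varsigma^2\theta_k^2/2-\theta_k)\gg(\log k)^{-(1-\eta)} .$$
Since $G\in\mathcal B$, the oscillation of $\Sigma_jG$ on a $k$-cylinder is at most a constant $C$ for all $j\le k$. Also, $W_k$ is constant on such a cylinder. Thus, on $A_k$,
$$\Sigma_kG\ge(1-\eta)\varsigma\sqrt{2k\log\log k}-C,\qquad k^\gamma<W_k<2k^\gamma .$$

*Step 2: a short block on which $W$ decreases.* Let $B_k$ be the union of the $k'$-cylinders that meet
$$\Big\{W_{k'}<-3k^\gamma,\ \max_{j\le k'}|\Sigma_jG|\le C_0\sqrt k\Big\}.$$
The probability of the first condition tends to $\mathbb P(S<-3(\eta\bar\varphi)^{-\gamma})>0$. By (10), we can choose $C_0$ so that $\liminf_k\mu(B_k)>0$. On $B_k$, we have $W_{k'}<-3k^\gamma$ and $\max_{j\le k'}|\Sigma_jG|\le C_0\sqrt k+C$.

*Step 3: conclusion.* Let $k_i=(i!)^2$ and $m_i=2\sum_{l<i}k_l$, so that $m_i/k_i\ll i^{-2}$. For large $i$, consider
$$E_i=U^{-m_i}\big(A_{k_i}\cap U^{-k_i}B_{k_i}\big).$$
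This event is a union of $m_{i+1}$-cylinders. By (4), its conditional probability given any $m_i$-cylinder is $\gg(i\log i)^{-(1-\eta)}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_i$ occur almost surely.

On the other hand, (11) and $\sum_im_i/k_i<\infty$ imply that $|W_{m_i}|\le k_i^\gamma$ for all large $i$, almost surely. By (d), $\Sigma_{m_i}G=o(\sqrt{k_i})$ almost surely.

If $i$ is large and $E_i$ occurs, then $W$ is positive at time $m_i+k_i$ and negative at time $m_i+k_i+\lfloor\eta k_i\rfloor$. The increments of $W$ are larger than $-\bar\varphi$. Hence some $j\in\mathcal Z$ lies between these two times. For this $j$,
$$j\le(1+\eta+o(1))k_i,\qquad\Sigma_jG\ge(1-\eta-o(1))\,\varsigma\sqrt{2k_i\log\log k_i}.$$
The upper limit is therefore at least $\varsigma(1-\eta)/\sqrt{1+\eta}$. We conclude by letting $\eta\to0$ along a sequence. $\square$

We turn to Theorem 8, and take $G=G_{q^*}$. By (9), (17), (d) and $N_n\sim n/\bar\varphi$,
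$$\limsup_{n\to\infty}\pm Z_n(q^*)/\sqrt{2\log\log n}=\sigma\quad a.s. \tag{20}$$
Since $\Delta\ge0$, (19) gives $\liminf\Lambda_n\ge-\sigma$. Now take $n=t_j$ with $j\in\mathcal Z$. By (7), $|\varepsilon_n|\le(\tau+\bar\varphi)/n$, so that $\Delta(\varepsilon_n,u)=O(n^{-2})$. Moreover $\sqrt n\,Z_n(q^*)=\Sigma_jG+O(1)$ and $n\sim j\bar\varphi$. Lemma 15 and (19) then give $\liminf\Lambda_n\le-\sigma$. This proves Item 1.

The sequence $nL_n(u)=\max_{t\in J}\sum_{i\le n}(ut-(t-X_i)_+)$ has bounded increments. It follows that $\Lambda_{n+1}-\Lambda_n\to0$, and that the limit set of $(\Lambda_n)$ is $[\liminf\Lambda_n,\limsup\Lambda_n]$. If $\gamma<3/4$, then $\sqrt n\,\Delta(\varepsilon_n,u)\to0$ almost surely by (15), and Item 2 follows from (19) and (20).

Under the assumptions of Item 3, Lemma 17 gives $\Delta(\varepsilon,u)\sim D(1-u)^2\varepsilon^2/2$ as $\varepsilon\to0$, with $D>0$. The other terms of (19) are $O(\sqrt{\log\log n/n})$, hence $o(n^{2\gamma-2}(\log n)^{2\gamma})$. The case $b>2\gamma$ thus follows from (15).

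Next, by (a), (4) and the conditional Borel–Cantelli lemma, for every $A>0$ we have almost surely $\varphi\circ U^k>A(k\log k)^\gamma$ for infinitely many $k$. Since $W_{k+1}-W_k=\varphi\circ U^k-\bar\varphi$, we get $\limsup_k|W_k|/(k\log k)^\gamma=\infty$. By (7),
$$\limsup_{n\to\infty}n^{1-\gamma}(\log n)^{-\gamma}|\varepsilon_n|=\infty\quad a.s.$$
This settles the case $b=2\gamma$, hence the case $b\le2\gamma$. It also shows that $\limsup\Lambda_n=+\infty$. $\square$

### 6.6 Proof of Theorem 10

We need the exact tail of $\varepsilon_n$, which obeys the usual principle of a single large jump. See [9] for related results on the moments of Birkhoff sums.

**Lemma 16** *For $x\in]0,1[$,*
$$n^{p-1}\nu(\varepsilon_n\ge x)\to\frac{c_\gamma}{x^p}\Big(1+\frac{2-p}{p-1}x\Big)\qquad\text{and}\qquad n^{p-1}\nu(\varepsilon_n\le-x)\to0 .$$

**Proof.** Let $\varphi_j=\varphi\circ U^j$, and fix $0<\alpha<\eta<x/4$. Consider two exceptional events.

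The first is that at least two of the variables $\tau,\varphi_0,\dots,\varphi_{n-1}$ exceed $\alpha n$. By (4) and (5), the sum over all pairs of the corresponding probabilities is $O(n^{2-2p})=o(n^{1-p})$.

The second is that $\max_{k\le n}|\Sigma_k(\varphi^{(\alpha n)}-\bar\varphi)|>\eta n$. By (13), and since $\mu(\varphi^{(\alpha n)})\to\bar\varphi$, its probability is at most $C\alpha^{2-p}\eta^{-2}n^{1-p}$ for large $n$.

Outside these two events, for all $k\le n$,
$$W_k\ge-\eta n,\qquad\big|\tau+W_k-\max(\tau,\varphi_0,\dots,\varphi_{k-1})\big|\le2\eta n. \tag{21}$$
By (8), the first inequality excludes $\varepsilon_n\le-x$ for large $n$. Letting $\alpha\to0$ proves the second assertion.

Now take $k=\lfloor(1-x)n/\bar\varphi\rfloor$. By (6), $\{\varepsilon_n\ge x\}=\{\tau+W_k\ge n-k\bar\varphi\}$, where $n-k\bar\varphi=xn+O(1)$. By (c),
$$\nu(\varphi_j>zn)=\mu(\mathbf 1_{\varphi>zn}P^jv_0)=(1+O(\rho^j))\,\mu(\varphi>zn).$$
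Bonferroni's inequalities and the above estimate on pairs give, for $z>\alpha$,
$$n^{p-1}\,\nu\big(\max(\tau,\varphi_0,\dots,\varphi_{k-1})>zn\big)\to c_\gamma\Big(\frac{z^{1-p}}{p-1}+(1-x)z^{-p}\Big).$$
We apply this with $z=x\pm3\eta$ and use (21). Letting $\alpha\to0$, and then $\eta\to0$, proves the first assertion. $\square$

Let $\Psi(x)=\Delta(x,u)^r$ and $\Delta_n=\Delta(\varepsilon_n,u)$. By Lemma 17, $\Psi$ is convex and $0\le\Psi(x)\ll|x|^{2r}$, so that $|\Psi'(x)|\ll|x|^{2r-1}$. We have
$$\mathbb E\Delta_n^r=\int_0^1\Psi'(x)\,\nu(\varepsilon_n\ge x)\,dx+\int_0^{\bar\varphi}|\Psi'(-x)|\,\nu(\varepsilon_n\le-x)\,dx .$$
Since $2r>p$, the bound (14) allows us to use dominated convergence. Lemma 16 then gives $n^{p-1}\mathbb E\Delta_n^r\to C_r<\infty$. Moreover $C_r>0$, because $\Delta(1,u)=(1-u)(q^*-x_0)>0$.

Write $L_n(u)-L(u)=\xi_n+\Delta_n$. By (3),
$$\sqrt n\,\xi_n=-Z_n(q^*)+\sqrt n\,(R_n(u)-\Delta_n).$$
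The last term tends to zero almost surely, and it is bounded by $2\|Z_n\|_\infty$ by (18). By Theorem 2, it tends to zero in every $\mathbb L^s$, $s<\infty$. Hence $\sqrt n\,\xi_n$ is bounded in every $\mathbb L^s$, and
$$n^{r/2}\,\mathbb E|\xi_n|^r\to\sigma^r\mathbb E|N|^r,\qquad\sqrt n\,\mathbb E\xi_n\to0 .$$
This proves the statement on the bias.

For every $\eta>0$ there is a constant $C(\eta)$ such that, for all real $a$ and $b$,
$$\big||a+b|^r-|a|^r-|b|^r\big|\le\eta(|a|^r+|b|^r)+C(\eta)\min(|a|,|b|)^r .$$
It therefore suffices to show that $\mathbb E\min(|\xi_n|,\Delta_n)^r=o(n^{-r/2}+n^{1-p})$. For fixed $x>0$, the Cauchy–Schwarz inequality and (14) give
$$\mathbb E\min(|\xi_n|,\Delta_n)^r\le\mathbb E\big(|\xi_n|^r\mathbf 1_{|\varepsilon_n|>x}\big)+\mathbb E\big(\Delta_n^r\mathbf 1_{|\varepsilon_n|\le x}\big)\le o(n^{-r/2})+Cx^{2r-p}n^{1-p}.$$
Since $x$ is arbitrary, the proof is complete. $\square$

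## 7 Appendix

Let $\ell=\operatorname{Lip}(f)/\inf h$. For $s<t$ in $J$, the function $f$ maps $\{s<f<t\}$ onto $]s,t[$. This set therefore has Lebesgue measure at least $(t-s)/\operatorname{Lip}(f)$, and
$$F(t^-)-F(s)\ge(t-s)/\ell. \tag{22}$$

**Lemma 17** *Let $u\in[0,1]$, $q=F^{-1}(u)$ and $\varepsilon\in\mathbb R$.*

1. *The function $\Delta(\cdot,u)$ is convex, and $0\le\Delta(\varepsilon,u)\le\ell\varepsilon^2/2$.*
2. *For every $e\in C(J)$,*
$$\Big|\max_{t\in J}\Big\{\int_q^t(u-F^{(\varepsilon)}(s))\,ds-e(t)+e(q)\Big\}-\Delta(\varepsilon,u)\Big|\le\omega\Big(e,\ 2\ell|\varepsilon|+2\sqrt{\ell\|e\|_\infty}\Big).$$
3. *If $\varepsilon<u$ and $q\ge x_0+2\ell|\varepsilon|$, then, with $w=(u-\varepsilon)/(1-\varepsilon)$,*
$$\Delta(\varepsilon,u)=(1-\varepsilon)\int_u^w\big(F^{-1}(s)-F^{-1}(u)\big)ds .$$

**Proof.** We have $F(q^-)\le u\le F(q)$ and $|F^{(\varepsilon)}-F|\le|\varepsilon|$. By (22), for $t\in J$,
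$$\int_q^t(u-F^{(\varepsilon)}(s))\,ds\le-\frac{(t-q)^2}{2\ell}+|\varepsilon|\,|t-q|. \tag{23}$$
The left side is affine in $\varepsilon$ and vanishes at $t=q$. Item 1 follows.

In Item 2, both maxima are non negative. By (23), a point $t$ at which either of them is attained satisfies $(t-q)^2\le2\ell|\varepsilon||t-q|+4\ell\|e\|_\infty$. Hence $|t-q|\le2\ell|\varepsilon|+2\sqrt{\ell\|e\|_\infty}$. On this range, the two functions being maximised differ by at most the stated modulus of continuity.

For Item 3, note that (23) also holds with $(1-\varepsilon)F+\varepsilon$ in place of $F^{(\varepsilon)}$. In both cases the maximum is attained in $\{|t-q|\le2\ell|\varepsilon|\}$, where these two functions coincide. By the formula of Rockafellar and Uryasev at the level $w$,
$$\Delta(\varepsilon,u)=(1-\varepsilon)\max_{t\in J}\int_q^t(w-F(s))\,ds=(1-\varepsilon)\big(L(w)-wq+\mathbb E(q-X_1)_+\big).$$
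Since $\mathbb E(q-X_1)_+=uq-L(u)$, this is the stated identity. $\square$
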